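# Worst-Case Horizons for Abstract Probabilistic Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that projects abstract actions must summarize a set of probability distributions after every step. Chrisman's belief function rule gives exact bounds on events after one action, but its summaries discard information that later actions need. We bound the accumulated loss, in the worst case over open-loop plans on finite state spaces. The bounds cover every sound stepwise method whose summaries consist of constraints, convex or not, that each refer to a partition of the states into at most $k$ cells.

Suppose a plan fails with probability at most $c$, and let $h_k=k/2+(\ln k)/6$. For fixed $k\ge2$ and $\gamma$, as $c\to0$, the tightest such method certifies a vanishing failure probability for $\gamma\ln(1/c)$ steps if $\gamma<h_k-1$. If $\gamma>h_k$, there are plans on which every such method reports a bound tending to one. For $k=2$ the worst case is found exactly at every plan length, and Chrisman's rule achieves it. For long enough plans, $k+1$ states suffice to make the loss almost total.

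## 1 Introduction

Forward projection replaces the history of a plan by a description of the current state. When actions are modeled abstractly, their outcome probabilities are only partly known, so the description must stand for a set of distributions. A restricted description language forces this set to be enlarged, and the enlarged set is what the next action receives. The language therefore limits how far ahead a planner can see, even when the action models support a sharp prediction.

[Chrisman, 1992] describes both states and actions by belief functions. He gives a projection rule, proves that it retains every possible distribution, and proves that after one action none of its bounds on events can be tightened. He also exhibits a distribution that the rule admits wrongly. He regards this loss as small and questions whether a richer representation would help a planner.

Later work recognized the loss. [Doan and Haddawy, 1996] and [Ha and Haddawy, 1996] reduce it by keeping trees that grow with the plan. [de Cooman et al., 2008] compute exact bounds by a backward recursion, and observe that this recursion cannot be confined to events. The error of a single approximation is studied in [Troffaes, 2009], [Škulj, 2017] and [Montes et al., 2018]. We know of no earlier matching upper and lower bounds for the loss accumulated along a plan.

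This paper gives such bounds for a hierarchy of languages. A description has *resolution* $k$ if each of its constraints refers to at most $k$ abstract states. It may use all such abstractions at once and constrain each one arbitrarily. Belief functions have resolution 2. The main result is that, in the worst case, resolution $k$ preserves a small failure probability $c$ for about $(k/2)\ln(1/c)$ steps. For each fixed $k$, the coefficient of $\ln(1/c)$ is determined to within an additive 1 as $c\to0$.

Section 2 illustrates the loss, and Section 3 defines the hierarchy. Section 4 constructs the plans used in the lower bounds. Section 5 finds the exact worst case for Chrisman's rule and shows that no rule based on bounds for events has a better one. Section 6 proves the main result. Finally, Section 7 shows that resolution $k$ can fail on just $k+1$ states.

## 2 Projection Problems

A child holds one rock and may throw it at a moment that the model leaves open. A throw breaks a window with probability $c=0.01$. The states are *holding*, *throwing*, *broken* and *missed*, and the child starts in one of the first two. One tick of the clock is modeled by

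$$\begin{array}{ll}\texttt{if } b=holding: & m(\{holding,throwing\}|b)=1\\ \texttt{if } b=throwing: & m(\{broken\}|b)=c,\quad m(\{missed\}|b)=1-c,\end{array}$$

and the other two states never change. The window breaks with probability at most 1%, however long we wait.

At each tick, a description by upper probabilities records that *throwing* may have probability one, and that *broken* may have some probability $u$. It cannot record that these possibilities compete for the same rock. Chrisman's rule, given in (2) below, updates $u$ to $c+(1-c)u$. After $t$ ticks it reports $1-(1-c)^t$, which passes 50% at $t=69$.

Here the remedy is simple. The constraint

$$P(broken)+c\,P(\{holding,throwing\})\le c$$

holds initially and is preserved by the action. It needs three abstract states, where a bound on an event needs two. This raises two questions. The example takes about $1/c$ steps to fail, so how much faster can failure occur? And how much is gained in general by allowing three abstract states, or $k$?

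## 3 Modeling Descriptions

All frames of discernment are finite. For a distribution $p$ and a function $f$, we write $p(f)$ for the expectation. A distribution is *consistent* with a mass assignment $m$ if it can be obtained by allocating each mass $m(B)$ among the elements of $B$. Equivalently, it is bounded on every event $E$ by $Pls(E)=\sum_{B\cap E\ne\emptyset}m(B)$ [Chrisman, 1992, Lemma 1].

An *action* $T$ gives a mass assignment $m(\cdot|b)$ on poststates for each prestate $b$. It maps a set $K$ of distributions to

$$KT=\Big\{\sum_b p(b)P_b \;:\; p\in K,\ \text{each } P_b \text{ consistent with } m(\cdot|b)\Big\}.$$

The action is *Bayesian* if all its mass is on single states.

A *plan* of length $t\ge1$ consists of frames $\Omega_0,\dots,\Omega_t$, a mass assignment on $\Omega_0$, actions $T_s$ from $\Omega_{s-1}$ to $\Omega_s$, and a failure event $A\subseteq\Omega_t$. Let $\mathcal P_0$ be the set of consistent initial distributions, and let $\mathcal P_s=\mathcal P_{s-1}T_s$. The *risk* of the plan is $\max_{p\in\mathcal P_t}p(A)$. Since the $P_b$ are chosen separately for each $b$, the risk equals $\max_{p\in\mathcal P_0}p(v_0)$, where

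$$v_t=1_A,\qquad v_{s-1}(b)=\max_{P_b}P_b(v_s).\tag{1}$$

For a set $K$ of distributions, let $[K]_k$ consist of all $q$ with the following property: for every partition of the frame into at most $k$ cells, some $p\in K$ gives each cell the same probability as $q$ does. We say that $K$ has *resolution $k$* if $[K]_k=K$. The operation $[\cdot]_k$ is monotone and idempotent, so $[K]_k$ is the smallest superset of $K$ with resolution $k$.

Any family of constraints, each involving only the cell probabilities of a partition into at most $k$ cells, defines a set of resolution $k$. For example:

- Belief functions and all other lower probabilities have resolution 2.
- Bounds on conditional probabilities have resolution 3.
- Bounds on expectations of functions with at most $k$ values have resolution $k$.
- Arbitrary constraints on the joint distributions of $r$ propositions at a time have resolution $2^r$. These include non-convex constraints such as independence.

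A *resolution-$k$ projection* of a plan is a sequence of sets with

$$K_0\supseteq\mathcal P_0,\qquad K_s\supseteq K_{s-1}T_s,\qquad [K_s]_k=K_s\qquad(1\le s\le t).$$

It *reports* the bound $\sup_{q\in K_t}q(A)$. The middle condition is the guarantee of Chrisman's Theorem 1, required at each step. We place no limit on computation, and the sets may be chosen with knowledge of the whole plan, including $A$. The *tightest* projection has $K_0=\mathcal P_0$ and $K_s=[K_{s-1}T_s]_k$. By induction it is contained in every other one.

Let $W_k(t,c)$ be the supremum of the report of the tightest resolution-$k$ projection, over all plans of length $t$ and risk at most $c$. Throughout,

$$k\ge2,\qquad 0<c<1,\qquad L=\ln(1/c),\qquad h_k=\frac k2+\frac{\ln k}{6}.$$

## 4 Gambling Plans

The hard plans describe a gambler, in the manner of [Dubins and Savage, 1965]. The gambler starts with fortune $c$ and makes unmodeled choices among bets that are never favorable. Failure means ending with fortune 1.

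Let $G\subset[0,1]$ be a finite set of fortunes containing $0$, $c$ and $1$. For a distribution $\mu$ on $G$, write

$$\bar\mu(y)=\mu([y,1]),\qquad F_\mu(x)=\sum_y\mu(y)\min(y,x)=\int_0^x\bar\mu(y)\,dy.$$

The following is a finite case of a classical coupling theorem [Strassen, 1965]. A short proof is included in the Appendix.

**Lemma 1** *If $F_\mu(x)\le F_\nu(x)$ for all $x\in G$, then $\mu=\sum_{u\in G}\nu(u)\ell_u$, where each $\ell_u$ is a distribution on $G$ with mean at most $u$.*

A *bet at $u$* is a vertex of the polytope of distributions on $G$ with mean at most $u$. A vertex has at most two support points and is determined by them, so there are at most $|G|^2$ bets at $u$. We define two plans. In both, each state has a fortune, and $\Omega_s^y$ denotes the states of $\Omega_s$ with fortune $y$.

- *The stationary plan.* Every frame consists of the pairs $(u,\ell)$, where $u$ is the fortune and $\ell$ is a bet at $u$. There are at most $|G|^3$ states. The single action, applied to $(u,\ell)$, gives mass $\ell(y)$ to the set of states with fortune $y$.
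- *The Bayesian plan.* Here $\Omega_t=G$. A state of $\Omega_{s-1}$ consists of a fortune $u$, a bet $\ell$ at $u$, and a state $\omega_y\in\Omega_s^y$ for each $y\in G$. The action moves to $\omega_y$ with probability $\ell(y)$.

Both plans start with mass one on $\Omega_0^c$ and have $A=\Omega_t^1$. The expected fortune never increases, so both have risk at most $c$.

A projection of these plans is forced to admit distributions of fortune that drift upward. Call a sequence of nonincreasing functions $S_0,\dots,S_t:(0,\infty)\to[0,1]$ a *$k$-wave* if $S_0=1_{(0,c]}$ and

$$\sum_{i=1}^j(x_i-x_{i-1})\,S_s(x_i)\le\int_0^{x_j}S_{s-1}(y)\,dy\tag{W}$$

whenever $1\le s\le t$, $1\le j\le k-1$ and $0=x_0<x_1<\dots<x_j$.

**Lemma 2** *Let $S_0,\dots,S_t$ be a $k$-wave. Let $R>1$, $0<g\le c$ and $0\le\zeta<1$ satisfy $S_s(gR^t)\ge1-\zeta$ for $1\le s\le t$. Take*

$$G=\{0,c,1\}\cup\{gR^i: i\ge0,\ gR^i<1\}.$$

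*Then every resolution-$k$ projection of either gambling plan reports at least $(1-\zeta)^tS_t(R^t)$.*

**Proof:** We first establish a property of both plans.

(∗) If $p$ is a distribution on $\Omega_s$ whose fortune has law $\mu$, and $F_\mu\le F_\nu$ on $G$, then $p\in\{p'\}T_s$ for some $p'$ whose fortune has law $\nu$.

To construct $p'$, draw $u$ from $\nu$. Then draw a bet $\ell$ at $u$ whose average is the distribution $\ell_u$ of Lemma 1. In the stationary plan, let the action allocate each mass $\ell(y)$ according to $p(\cdot\,|\,\Omega_s^y)$. In the Bayesian plan, complete the state by drawing each $\omega_y$ from $p(\cdot\,|\,\Omega_s^y)$, independently of $(u,\ell)$. When $\mu(y)=0$, this conditional distribution may be chosen arbitrarily. In both plans the poststate has distribution $p$.

Now let $\nu_0$ be the point mass at $c$. For $s\ge1$, define $\nu_s$ on $G$ by

$$\bar\nu_s(y)=(1-\zeta)^sS_s(R^sy)\qquad(y\in G,\ y>0),$$

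with the remaining mass at zero. We claim that, for $1\le s\le t$,

$$\bar\nu_{s-1}(y)\ge(1-\zeta)^sS_{s-1}(R^sy)\qquad\text{for all }0<y\le1.\tag{∗∗}$$

For $s=1$ this holds because $\bar\nu_0=S_0$. For $s>1$ and $y\ge g$, it holds because the least point of $G$ at or above $y$ is at most $Ry$. For $s>1$ and $y<g$, we have $\bar\nu_{s-1}(y)=\bar\nu_{s-1}(g)\ge(1-\zeta)^s$.

We show by induction that $K_s$ contains every distribution whose fortune has law $\nu_s$. This is true for $s=0$. Let $q$ be such a distribution on $\Omega_s$, with $s\ge1$, and fix a partition into at most $k$ cells. Within each cell, move all the probability to a state of least fortune. The resulting distribution $p$ agrees with $q$ on the cells, and its fortune law $\mu$ satisfies $\bar\mu\le\bar\nu_s$. Some cell contains a state of fortune zero, so $\mu$ has at most $k-1$ positive support points.

Fix $x\in G$. Let $x_1<\dots<x_j$ be the positive values of $\min(y,x)$ as $y$ ranges over the support of $\mu$, and let $x_0=0$. These values lie in $G$, and $j\le k-1$. Applying (W) at the points $R^sx_i$, and then (∗∗), gives

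$$\begin{aligned}F_\mu(x)=\sum_{i=1}^j(x_i-x_{i-1})\bar\mu(x_i)&\le(1-\zeta)^s\sum_{i=1}^j(x_i-x_{i-1})S_s(R^sx_i)\\&\le(1-\zeta)^s\int_0^xS_{s-1}(R^sy)\,dy\;\le\;F_{\nu_{s-1}}(x).\end{aligned}$$

By (∗) and the induction hypothesis, $p\in K_{s-1}T_s\subseteq K_s$. The partition was arbitrary, so $q\in[K_s]_k=K_s$.

At $s=t$, the report is therefore at least $\nu_t(\{1\})=(1-\zeta)^tS_t(R^t)$. □

Each abstraction of $q$ is explained by some legitimate way of gambling from the previous description. Different abstractions need different explanations, and a description of resolution $k$ cannot detect this.

## 5 Belief Function Projection

Written for plausibilities, Chrisman's rule (his equation (7)) is

$$Pls_s(E)=\sum_Bm_{s-1}(B)\max_{b\in B}Pls(E|b)=\int_0^1Pls_{s-1}\big(\{b:Pls(E|b)\ge x\}\big)\,dx.\tag{2}$$

The second form follows by writing each maximum as the integral of an indicator.

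The rule can produce negative masses. Suppose the prestate is entirely unknown, with one value leading to a uniform outcome on $\{1,2\}$ and the other to a uniform outcome on $\{3,4\}$. Then four pairs each receive mass $1/2$, so some other mass is negative. Identity (2) remains valid for signed masses, and we use it to iterate the rule.

The sets $K_s=\{q:q(E)\le Pls_s(E)\text{ for all }E\}$ form a resolution-2 projection. Indeed, let $p\in K_{s-1}$, $q\in\{p\}T_s$ and $f=Pls(E|\cdot)$. Then $q(E)\le p(f)=\int_0^1p(f\ge x)\,dx\le Pls_s(E)$.

**Theorem 1** *For every $t\ge1$,*

$$W_2(t,c)=c\sum_{j=0}^{t-1}\frac{L^j}{j!}.$$

*This is also the supremum of $Pls_t(A)$ under rule (2), over all plans of length $t$ and risk at most $c$. Both suprema are unchanged if all actions must be Bayesian.*

**Proof:** Let $\phi_s(u)=\Pr(U_1\cdots U_s\le u)$, where the $U_i$ are independent and uniform on $(0,1)$. Thus $\phi_0=1_{[1,\infty)}$, and $\phi_s(u)=1$ for $u\ge1$. Also

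$$\phi_s(u)=\int_0^1\phi_{s-1}(u/x)\,dx.\tag{3}$$

The variable $-\ln(U_1\cdots U_t)$ has a gamma distribution, so $\phi_t(c)$ is the expression in the theorem.

For the upper bound, write $\bar P_s(E)=\max_{p\in\mathcal P_s}p(E)$. We show that $Pls_s(E)\le\phi_s(\bar P_s(E))$ for all $E$ and all $s\ge1$. For $s=1$ there is equality, as is seen by allocating each initial mass $m_0(B)$ to a state of $B$ that maximizes $Pls(E|b)$.

For $s>1$, put $f=Pls(E|\cdot)$ and $u=\bar P_s(E)=\max_{p\in\mathcal P_{s-1}}p(f)$. Markov's inequality gives $\bar P_{s-1}(f\ge x)\le u/x$. By (2), the induction hypothesis and (3),

$$Pls_s(E)\le\int_0^1\phi_{s-1}(u/x)\,dx=\phi_s(u).$$

Thus $Pls_t(A)\le\phi_t(c)$, and the tightest projection reports no more than this.

For the lower bound, let $S_s(y)=\phi_s(c/y)$. Equation (3) gives $xS_s(x)=\int_0^xS_{s-1}(y)\,dy$, so this is a 2-wave. Apply Lemma 2 with $\zeta=0$ and $g=cR^{-t}$. Every resolution-2 projection of either gambling plan reports at least $\phi_t(cR^{-t})$. Now let $R$ decrease to 1. □

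A risk of one in a million can thus be reported as more than one half after 15 actions, and as more than 0.99 after 25. No sound stepwise rule that keeps only bounds on events avoids this. In the worst case, Chrisman's closed form is as good as any of them, at every plan length.

The averaging in (3) is the classical operator behind the maximal inequalities of [Hardy and Littlewood, 1930] and their martingale form in [Blackwell and Dubins, 1963]. The value $\phi_2(c)=c+c\ln(1/c)$ also occurs in the prophet inequalities of [Hill and Kertz, 1983].

## 6 Levels of Resolution

For larger $k$ we use a wave that keeps its shape and is stretched by a fixed factor at each step. That factor is governed by the error of an upper Riemann sum with $k-1$ terms.

**Lemma 3** *For every $\beta>0$ there is a number $\sigma\ge1/((1+\beta)h_k)$ such that, whenever $0=x_0\le x_1\le\dots\le x_{k-1}$,*

$$\sum_{i=1}^{k-1}(x_i-x_{i-1})x_i^\beta\ge e^{\beta\sigma}\,\frac{x_{k-1}^{1+\beta}}{1+\beta}.$$

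**Proof:** Define positive numbers $\sigma_j$ by

$$e^{\beta\sigma_1}=1+\beta,\qquad e^{\beta\sigma_{j+1}}=1+\beta(1-e^{-\sigma_j}).$$

We prove the inequality for $j$ terms with $\sigma_j$ in place of $\sigma$. For $j=1$ it is an equality. For $j+1$ terms, homogeneity lets us take $x_{j+1}=1$. With $a=x_j$, the sum is at least

$$1-a+e^{\beta\sigma_j}\frac{a^{1+\beta}}{1+\beta}.$$

This is minimized at $a=e^{-\sigma_j}$, where it equals $e^{\beta\sigma_{j+1}}/(1+\beta)$.

It remains to estimate $\sigma=\sigma_{k-1}$. For $u>0$ we have the standard inequalities

$$\frac{2u}{2+u}\le\ln(1+u)\le u,\qquad \frac1u+\frac12\le\frac1{1-e^{-u}}\le\frac1u+\frac12+\frac u{12}.$$

The second pair is $1/w\le\coth w\le1/w+w/3$ at $w=u/2$. They give $1\le1/\sigma_1\le1+\beta/2$ and

$$\frac1{\sigma_j}+\frac12\le\frac1{\sigma_{j+1}}\le\frac1{\sigma_j}+\frac{1+\beta}2+\frac{\sigma_j}{12}.$$

The left inequality yields $\sigma_j\le2/(j+1)$. Summing the right one then yields

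$$\frac1{\sigma_{k-1}}\le\frac{(1+\beta)k}2+\frac16\sum_{j=1}^{k-2}\frac1{j+1}\le(1+\beta)h_k.\qquad\square$$

**Theorem 2** *Let $\beta>0$, $0<\eta<1$ and $t\ge(1+\beta)^2h_kL$. There is a plan of length $t$ and risk at most $c$ on which every resolution-$k$ projection reports at least*

$$1-c^{\beta^2}-\eta.$$

*The plan can be chosen to repeat one action on $O(t^6)$ states, with a constant depending only on $\beta$ and $\eta$. Alternatively, with no bound on the size of the frames, it can be chosen to have only Bayesian actions.*

**Proof:** Take $\sigma$ from Lemma 3 and put

$$r_s=c\,\frac{1+\beta}{\beta}\,e^{\sigma s},\qquad H_s(y)=\max\{0,\,1-(y/r_s)^\beta\}.$$

Let $S_0=1_{(0,c]}$, and let $S_s=H_s$ for $s\ge1$.

To check (W), discard the points $x_i>r_s$, which contribute nothing. Let $x$ be the largest remaining point. Lemma 3 allows repeated points, so it also applies to sums with fewer than $k-1$ terms. Hence the left side of (W) is at most

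$$x-\frac{e^{\beta\sigma}x^{1+\beta}}{(1+\beta)r_s^\beta}=\int_0^x\big(1-(y/r_{s-1})^\beta\big)\,dy\le\int_0^{x_j}H_{s-1}(y)\,dy.$$

This proves (W) for $s>1$. For $s=1$, note that $H_0\le1$ and $\int_0^\infty H_0=c$. The last integral is therefore at most $\min(x_j,c)=\int_0^{x_j}S_0$.

Apply Lemma 2 with

$$R^t=\frac{1+\beta}\beta,\qquad\zeta=\frac\eta t,\qquad g=c\,\zeta^{1/\beta}.$$

Its hypothesis holds because $(gR^t/r_s)^\beta\le\zeta$. Since $\sigma t\ge(1+\beta)L$,

$$S_t(R^t)\ge1-(ce^{\sigma t})^{-\beta}\ge1-c^{\beta^2}.$$

Together with $(1-\zeta)^t\ge1-\eta$, this gives the stated bound for both gambling plans.

Finally, $\ln R\ge1/((1+\beta)t)$ and $L\le t$, so

$$|G|\le4+(1+\beta)\,t\,\big(L+\beta^{-1}\ln(t/\eta)\big)=O(t^2).$$

The stationary plan has at most $|G|^3$ states. □

We next show that no plan is substantially worse. The idea is to round the functions $v_s$ of (1) down to $k$ values, and to track the error at all scales simultaneously. The rounding uses a nonuniform grid with a random shift, two standard devices in quantization [Gray and Neuhoff, 1998].

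Let $X$ be a random set of at most $k-2$ points of $(0,1)$. For $y\ge0$, let $\lfloor y\rfloor_X$ be the largest element of $X\cup\{0,1\}$ that is at most $y$. Call $\psi$ a *rounding bound* if it is continuous, concave and nondecreasing on $[0,1]$, has $\psi(0)=0$, and satisfies

$$y-\mathbb E\lfloor y\rfloor_X\le\psi(y)\qquad(0\le y<1)$$

for some such $X$.

**Lemma 4** *Let $\psi$ be a rounding bound, let $0<\theta<1$, and suppose that*

$$z=\theta(1-\theta)\int_0^1\psi(y)\,y^{-1-\theta}\,dy<1.$$

*Then $W_k(t,c)\le c^\theta(1-z)^{-t}$.*

**Proof:** Fix a plan with risk at most $c$. For a distribution $q$ on $\Omega_s$, define

$$\|q\|_s=\sup_{x>0}\ x^{\theta-1}\,q\big(\min(v_s,x)\big).$$

If $p\in\mathcal P_0$, then $p(\min(v_0,x))\le\min(c,x)\le c^\theta x^{1-\theta}$, so $\|p\|_0\le c^\theta$. An action cannot increase this quantity, because $P_b(\min(v_s,x))\le\min(v_{s-1}(b),x)$. At the end of the plan, $q(A)\le\|q\|_t$. It therefore suffices to prove the following: if $\|p\|_s\le C$ for all $p\in K$, then $\|q\|_s\le C/(1-z)$ for all $q\in[K]_k$.

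We may assume $\|q\|_s>0$. Since $q(\min(v_s,x))\le\min(1,x)$, the supremum is attained at some $x_*>0$. Put $Y=v_s/x_*$ and $N=\|q\|_s\,x_*^{-\theta}$. Then

$$q\big(\min(Y,x)\big)\le Nx^{1-\theta}\quad\text{for all }x>0,\text{ with equality at }x=1.\tag{4}$$

Comparing left derivatives at $x=1$ gives

$$q(Y\ge1)\ge(1-\theta)N.\tag{5}$$

For each value of $X$, the function $\lfloor Y\rfloor_X$ takes at most $k$ values. Some $p\in K$ agrees with $q$ on its level sets, and so

$$q(\lfloor Y\rfloor_X)=p(\lfloor Y\rfloor_X)\le p\big(\min(Y,1)\big)\le Cx_*^{-\theta}.\tag{6}$$

Extend $\psi$ by the constant $\psi(1)$ beyond 1. Since $\lfloor Y\rfloor_X=1$ when $Y\ge1$,

$$\min(Y,1)\le\mathbb E\lfloor Y\rfloor_X+\psi(Y)-\psi(1)\,1_{\{Y\ge1\}}.\tag{7}$$

By concavity, $\psi(y)=\int\min(y,x)\,\rho(dx)$ for the nonnegative measure $\rho=-\psi''$ on $(0,\infty)$. Direct integration gives

$$x^{1-\theta}=\theta(1-\theta)\int_0^\infty\min(y,x)\,y^{-1-\theta}\,dy.$$

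Using (4) and exchanging the order of integration, we obtain

$$q(\psi(Y))\le N\!\int x^{1-\theta}\rho(dx)=N\theta(1-\theta)\int_0^\infty\psi(y)\,y^{-1-\theta}dy=N\big(z+(1-\theta)\psi(1)\big).\tag{8}$$

Take the expectation of (7) under $q$. The left side is $N$. Apply (6), (8) and (5) to the three terms on the right. The terms containing $\psi(1)$ cancel, leaving $N\le Cx_*^{-\theta}+Nz$. Hence $\|q\|_s\le C/(1-z)$. □

**Theorem 3**

*(a) For each $k\ge2$ there is an $\alpha_k>0$ such that $W_k(t,c)\le c^{\alpha_k}$ whenever $t\le(h_k-1)L$.*

*(b) If $k\ge3$, $0<\beta<1$ and $t\le(1-\beta)^2(k/2-1)L$, then $W_k(t,c)\le c^{\beta^2(1-2/k)}$.*

**Proof:** For $k\ge3$, put $n=k-2$. Given $a>1$, take

$$X=\{((i-U)/n)^a:1\le i\le n\},$$

with $U$ uniform on $(0,1)$. For each fixed $y\in[0,1)$,

$$\lfloor y\rfloor_X=\big(\max\{0,\,y^{1/a}-D\}\big)^a,\tag{9}$$

where $D$ is uniform on $[0,1/n)$.

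(a) It suffices to find a rounding bound with $\psi(y)\le y$ whose integral $I=\int_0^1\psi(y)\,dy/y$ satisfies $(h_k-1)I<1$. Indeed, dominated convergence then gives $-\ln(1-z)/\theta\to I$ as $\theta\to0$. Thus $\alpha_k=\theta+(h_k-1)\ln(1-z)$ is positive for small $\theta$, and Lemma 4 gives the claim.

For $k=2$, take $X$ empty and $\psi(y)=y$. Then $I=1$ and $h_2-1<1$.

For $k\ge3$, take $a=2$. By (9), the expected rounding error is exactly $\psi(y)=n^{-2}\chi(n^2y)$, where

$$\chi(w)=\begin{cases}w-w^{3/2}/3,&w\le1,\\ \sqrt w-1/3,&w\ge1.\end{cases}$$

The derivative of $\chi$ is continuous, positive and decreasing, so $\psi$ is a rounding bound. Integration gives

$$I=\frac1{n^2}\Big(\frac79+2(n-1)-\frac23\ln n\Big)=\frac2n\Big(1-\frac{\frac13\ln n+\frac{11}{18}}{n}\Big).$$

Since $I>0$, and $1/(1-u)\ge1+u$ for $u<1$,

$$\frac1I\ge\frac n2+\frac{\ln n}6+\frac{11}{36}>h_k-1.$$

The last step uses $\ln(k/n)\le\ln3<11/6$.

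(b) By (9) and convexity, $\psi(y)=a\,y^{1-1/a}/(2n)$ is a rounding bound. Choose $\theta=\beta n/k$ and $a=2/(1-\theta)$. Then

$$z=\frac{2\theta}{n(1-\theta)}=\frac{2\beta}{k-\beta n}<1,\qquad-\ln(1-z)\le\frac z{1-z}=\frac{2\beta}{k(1-\beta)}.$$

Lemma 4 now gives

$$\ln W_k(t,c)\le-\frac{\beta nL}k+\frac{\beta(1-\beta)nL}k=-\frac{\beta^2nL}k.\qquad\square$$

Theorems 2 and 3(a) together locate the horizon.

**Corollary 1** *Fix $k\ge2$ and $\gamma>0$, and let $t=\lceil\gamma\ln(1/c)\rceil$. As $c\to0$,*

$$W_k(t,c)\to0\ \text{ if }\ \gamma<\frac k2+\frac{\ln k}6-1,\qquad W_k(t,c)\to1\ \text{ if }\ \gamma>\frac k2+\frac{\ln k}6.$$

The two thresholds agree in the leading term and in the logarithmic correction. Theorems 2 and 3(b) are explicit in every parameter, so they also apply when $k$ grows with the plan. When $c$ is small and $t$ is much larger than $L$, a resolution of about $2t/L$ is necessary and sufficient to keep the report small on all plans of length $t$ and risk at most $c$.

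## 7 Small Frames

On frames with at most $k$ states, every set has resolution $k$, so the tightest projection is exact. One might expect it to remain nearly exact with one more state, since each constraint need then merge only one pair of states. For long plans this is false.

**Theorem 4** *For every $k\ge2$ and all $c,\delta\in(0,1)$, there is a plan that alternates two actions on $k+1$ states, has risk at most $c$, and makes every resolution-$k$ projection report at least $1-\delta$.*

**Proof:** The states are $0,1,\dots,k$. State 0 means that a task has been completed, and neither action changes it. Let $A=\{1,\dots,k\}$, and start with mass one on $A$. Put

$$\eta=\frac{\delta}{k(L+1)},\qquad Z=\sum_{j=1}^k\eta^{k-j},\qquad\varepsilon=\frac{\eta^{k-1}}Z,\qquad d(i)=\eta^i.$$

Let $q(0)=0$, and let $q(j)=\eta^{k-j}/Z$ for $j\ge1$. Then $q(j)\,d(j-1)=\varepsilon$ for each $j\ge1$, while $q(d)=k\eta\varepsilon$. Let $q^j$ be obtained from $q$ by moving all the probability of $j$ to $j-1$. Then $q^j(d)\ge\varepsilon$.

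From a state $j\ge1$, the two actions are

$$\begin{array}{ll}prepare:&m(\{0,\dots,i\}\,|\,j)=q^j(i)\quad(0\le i\le k),\\ attempt:&m(\{0\}\,|\,j)=d(j),\quad m(A\,|\,j)=1-d(j).\end{array}$$

A round is *prepare* followed by *attempt*. The plan has $M=\lceil L/\varepsilon\rceil$ rounds.

Since $d$ is decreasing, every distribution $r$ consistent with *prepare* at $j$ has $r(d)\ge q^j(d)\ge\varepsilon$. As $d(0)=1$, the number $r(d)$ is the probability that the round ends in state 0. The risk is therefore at most $(1-\varepsilon)^M\le c$.

We show by induction that $K_{2s}$ contains every distribution giving $A$ probability $u_s=(1-k\eta\varepsilon)^s$. This is true for $s=0$. Write $e_i$ for the point mass at $i$, and consider $\tilde q=(1-u_s)e_0+u_sq$.

Any partition into at most $k$ cells puts two states $i<j$ in the same cell. Let $r$ be obtained from $q$ by moving all the probability of $j$ to $i$. Since $i\le j-1$, the distribution $r$ is consistent with *prepare* at $j$. By hypothesis $(1-u_s)e_0+u_se_j\in K_{2s}$, so $(1-u_s)e_0+u_sr\in K_{2s+1}$. This distribution agrees with $\tilde q$ on the partition. Hence $\tilde q\in K_{2s+1}$.

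Applying *attempt* to $\tilde q$ produces every distribution that gives $A$ probability $u_s(1-q(d))=u_{s+1}$. This completes the induction. The final report is at least

$$u_M\ge1-Mk\eta\varepsilon\ge1-k\eta(L+1)=1-\delta.\qquad\square$$

For belief functions, three states are enough. The small frame has a price: the length of this plan is of order $L\,(k(L+1)/\delta)^{k-1}$ when $L\ge1$, whereas Theorem 2 needs only about $kL/2$ steps.

## 8 Conclusion

Chrisman's rule has the best possible worst case among sound stepwise rules that keep bounds on events. That worst case is nevertheless severe, since a small risk $c$ can be lost from view in about $\ln(1/c)$ actions. This can happen when every action is Bayesian and only the initial state is imprecisely known. Keeping arbitrary information about every abstraction with $k$ states lengthens the horizon by a factor of about $k/2$, and non-convex constraints do not overcome this limit.

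These results concern descriptions that are carried forward one step at a time. The risk of a given plan can still be computed exactly by the backward recursion (1). The lower bounds also do not cover languages of unbounded resolution, such as general linear inequalities or the trees of [Ha and Haddawy, 1996]. They show that unbounded resolution is necessary if forward projection is to stay informative on all long plans. The upper bounds measure the information retained by the tightest projection, and we make no claim that it can be computed efficiently.

For $k\ge3$, we have not shown that there is a single threshold within the unit interval left by Corollary 1. It also remains to find how the horizon depends on the number of states between the settings of Theorems 2 and 4.

## Appendix: Proof of Lemma 1

**Proof:** Let $\mathcal M$ be the set of mixtures $\sum_u\nu(u)\ell_u$ in which each $\ell_u$ has mean at most $u$. This set is compact and convex. For any $f:G\to\mathbb R$, define

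$$\hat f(u)=\max\{\ell(f):\ell\text{ is a distribution on }G\text{ with mean at most }u\}.$$

The function $\hat f$ is concave and nondecreasing on $[0,1]$, and $\hat f\ge f$ on $G$. Its slopes between consecutive points of $G$ are nonnegative and nonincreasing. Hence there are weights $w_x\ge0$ such that

$$\hat f(u)=\hat f(0)+\sum_{x\in G}w_x\min(u,x)\qquad(u\in G).$$

The hypothesis $F_\mu\le F_\nu$ now gives

$$\mu(f)\le\mu(\hat f)\le\nu(\hat f)=\max_{\mu'\in\mathcal M}\mu'(f).$$

No linear functional separates $\mu$ from $\mathcal M$, so $\mu\in\mathcal M$. □
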